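# Deriving the asymptotics of the generalized fused lasso through a perturbation of its optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In spatial regression, the generalized fused lasso merges the coefficients of adjacent regions. Kakikawa and Ninomiya (2025) based an information criterion for its Bayesian version on a limit theorem for the estimator under a penalty of order $n$. We give a short proof of that theorem. The sampling error of the score is split into one part that moves the population minimizer and another that moves its Karush–Kuhn–Tucker multiplier, which yields the estimator in closed form. No consistency lemma, classification of edges, or theorem on the convergence of minimizers is needed. The conclusion is also stronger, since the zeros and fused groups are eventually exact. The formula shows that the covariance originally stated lacks a term when the explanatory variables are random. We prove the corrected statement, show that its nondegeneracy condition is necessary for positive penalty weights, and deduce the asymptotic bias used in the criterion.

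## 1 Introduction

Regression relationships in geographical data often change from place to place, and spatially varying coefficients (SVC) models were introduced to describe such changes (Gelfand et al. 2003). When the coefficients are expected to be constant over clusters of regions, they can be estimated by the generalized fused lasso (Hoefling 2010). To tune its Bayesian version, Kakikawa and Ninomiya (2025), hereafter KN, adapted the prior intensified information criterion (PIIC; Ninomiya 2021). Their construction rests on their Theorem 1, which describes the estimator when the penalty has the same order as the log-likelihood.

KN prove this theorem by combining the methods of Viallon et al. (2016) and Ninomiya and Kawano (2016). They establish consistency, sort the edges into five classes, expand the objective function on two scales, treat two cases, and apply a convergence theorem for minimizers of convex random functions. A second route is the general theory of nonsmooth stochastic programs (King and Rockafellar 1993; Davis et al. 2023; Hang and Sarabi 2024), in which normal limits with sandwich covariances are known. That route requires generalized derivatives of solution maps, or active manifolds and an implicit function theorem.

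A more elementary technique is used in work on support recovery: one writes down a candidate solution and checks the optimality conditions (Fuchs 2004; Wainwright 2009; Lee et al. 2015). Closest to our argument are Tibshirani and Taylor (2012) and Vaiter et al. (2013), who obtained locally affine formulas for the generalized lasso with a fixed design, and Javanmard and Montanari (2013), who compared the signed support of the lasso with that of its population version. We borrow this technique. Our observation is that, if the candidate is built from the population minimizer *together with its multiplier*, the check reduces to continuity and gives the whole limit theorem at once. The only probabilistic tools are the law of large numbers, the central limit theorem, and Slutsky's lemma.

Section 2 states the theorem and compares it with the original, including a correction to the covariance. Section 3 applies it to PIIC, and Section 4 concludes. The new proof is Appendix A, which does not depend on the other appendices.

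## 2 Model specification and estimator properties

### 2.1 Spatially varying coefficients model

After the coefficients of all regions are stacked into one vector, the SVC model takes the form
$$
y_i=x_i^{\rm T}\xi^0+\varepsilon_i\qquad(i=1,\dots,n).
$$
The pairs $(x_i,\varepsilon_i)$ are independent and identically distributed, $\varepsilon_i\sim{\rm N}(0,\sigma^2)$ is independent of $x_i\in\mathbb R^p$, and $\sigma^2$ is known. Let $f(y,x\mid\xi)$ be the Gaussian likelihood, and put
$$
\ell_n(\xi)=-\frac1n\sum_{i=1}^n\log f(y_i,x_i\mid\xi),\qquad h(\xi)={\rm E}[\ell_n(\xi)].
$$
The first condition is that of KN.

**(C1)** The parameter space $\Xi\subset\mathbb R^p$ is compact, ${\rm E}\|x_i\|^4<\infty$, and $J={\rm E}[x_ix_i^{\rm T}]$ is positive definite.

### 2.2 Generalized fused lasso

Consider a graph on $\{1,\dots,p\}$, and let $r$ run over its vertices and edges. With $e_j$ the $j$-th unit vector, put $d_r=e_j$ for a vertex $r=j$ and $d_r=e_j-e_k$ for an edge $r=(j,k)$. For fixed weights $\lambda_r\ge0$, the penalty is
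$$
P(\xi)=\sum_r\lambda_r|d_r^{\rm T}\xi|.
$$
This covers both common and variable-specific regularization parameters. The estimator $\hat\xi$ minimizes $\ell_n+P$ over $\Xi$, and $\xi^*$ minimizes $h+P$ over $\Xi$.

Call $z=(z_r)$ a *multiplier at* $\xi$ if $z_r=\lambda_r\,{\rm sgn}(d_r^{\rm T}\xi)$ when $d_r^{\rm T}\xi\ne0$, and $|z_r|\le\lambda_r$ otherwise. For a differentiable convex function $\varphi$, the Karush–Kuhn–Tucker conditions (Rockafellar 1970, Section 23) state that
$$
\xi\text{ minimizes }\varphi+P\text{ over }\mathbb R^p\iff-\nabla\varphi(\xi)=\sum_rz_rd_r\ \text{ for some multiplier }z\text{ at }\xi. \tag{1}
$$
Let $Z=\{r:d_r^{\rm T}\xi^*=0\}$ and $\mu=-\nabla h(\xi^*)$. The second condition is the nondegeneracy condition of KN, in the form that their proof uses.

**(C2)** The point $\xi^*$ is interior to $\Xi$, and $\mu=\sum_rz_rd_r$ for some multiplier $z$ at $\xi^*$ with $|z_r|<\lambda_r$ for all $r\in Z$.

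The multiplier need not be unique, so cycles in the graph are allowed.

Let $\mathcal J^{(1)}=\{j:\xi_j^*=0\}$ and $\mathcal J^{(2)}=\{j:\xi_j^*\neq0\}$. The edges in $Z$ divide $\mathcal J^{(2)}$ into connected components, which we call groups. Let $\mathcal J^{(3)}$ contain one representative of each group. A superscript $(l)$ denotes restriction to $\mathcal J^{(l)}$. Let $B$ be the $p\times|\mathcal J^{(3)}|$ matrix whose columns are the indicator vectors of the groups. Its column space $L$ consists of the vectors that vanish on $\mathcal J^{(1)}$ and are constant on each group, so
$$
L=\{u:d_r^{\rm T}u=0\text{ for all }r\in Z\},\qquad L^\perp={\rm span}\{d_r:r\in Z\}. \tag{2}
$$

Finally, define
$$
g_i=\frac{x_i(y_i-x_i^{\rm T}\xi^*)}{\sigma^2},\qquad w_n=\frac1n\sum_{i=1}^ng_i-\mu,\qquad H_n=\frac1{n\sigma^2}\sum_{i=1}^nx_ix_i^{\rm T}.
$$
Since $\ell_n$ is quadratic,
$$
-\nabla\ell_n(\xi^*+u)=\mu+w_n-H_nu\qquad(u\in\mathbb R^p). \tag{3}
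$$
Put $H=J/\sigma^2$ and $K={\rm Var}(g_i)$, which is finite by (C1). As ${\rm E}[g_i]=\mu$, the law of large numbers and the central limit theorem give
$$
H_n\to H\ \text{ and }\ w_n\to0\ \text{ almost surely},\qquad\sqrt n\,w_n\xrightarrow{\rm d}{\rm N}(0,K). \tag{4}
$$

**Theorem 1.** Assume (C1) and (C2). With probability one, for all sufficiently large $n$, the estimator is unique and
$$
\hat\xi=\xi^*+u_n,\qquad u_n=B(B^{\rm T}H_nB)^{-1}B^{\rm T}w_n, \tag{5}
$$
with ${\rm sgn}(d_r^{\rm T}\hat\xi)={\rm sgn}(d_r^{\rm T}\xi^*)$ for every $r$. In particular, $\hat\xi^{(1)}=0$ and $\hat\xi$ is constant on each group. Moreover,
$$
\sqrt n(\hat\xi^{(3)}-\xi^{*(3)})\xrightarrow{\rm d}{\rm N}\big(0,\ (B^{\rm T}HB)^{-1}B^{\rm T}KB\,(B^{\rm T}HB)^{-1}\big). \tag{6}
$$

If there are no groups, $u_n$ is read as $0$. Appendix A contains the proof.

### 2.3 Relation to the original statement

Theorem 1 of KN makes three assertions. The first is that $n\hat\xi^{(1)}\to0$ in probability. The second is that $\sqrt n(\hat\xi_j-\hat\xi_k)\to0$ in probability when $k$ represents the group of $j$. By Theorem 1, both quantities are eventually zero.

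The third assertion is asymptotic normality with covariance $(A^{(32)}J^{(22)}A^{(23)})^{-1}$. Here $A^{(23)}=A^{(32){\rm T}}$ has entries $I(\xi_j^*=\xi_k^*)$ for $j\in\mathcal J^{(2)}$ and $k\in\mathcal J^{(3)}$. KN take distinct groups to have distinct values, as is needed for the inverse to exist, so their covariance is $(B^{\rm T}JB)^{-1}$. Their proof uses $J$ both as the Hessian and, through their (R3), as the variance of the score. When $H=K=J$, (6) is exactly their assertion.

These identities do not follow from (C1), however. With $\delta=\xi^0-\xi^*$, we have $g_i=(x_i\varepsilon_i+x_ix_i^{\rm T}\delta)/\sigma^2$, and hence
$$
K=H+\sigma^{-4}\,{\rm Var}(x_ix_i^{\rm T}\delta). \tag{7}
$$
The second term cannot be dropped. Take $p=1$, $\sigma=1$, $x_i\sim{\rm N}(0,1)$, $\xi^0=2$, $P(\xi)=|\xi|$ and $\Xi=[-3,3]$. Then $\xi^*=1$, the set $Z$ is empty, and both conditions hold. For large $n$,
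$$
\hat\xi-1=\sum_{i=1}^n(x_i\varepsilon_i+x_i^2-1)\Big/\sum_{i=1}^nx_i^2,
$$
so the limiting variance is $3$, whereas the original formula gives $1$.

KN also mention non-random explanatory variables. Suppose that these are bounded and satisfy $H_n-H={\rm o}(n^{-1/2})$ with $H=J/\sigma^2$ positive definite, and let $h=\lim{\rm E}[\ell_n]$. Then $w_n\sim{\rm N}((H_n-H)\delta,H_n/n)$, so (4) holds with $K=H$, the almost sure part by the Borel–Cantelli lemma. Our proof uses the data only through (3) and (4). It therefore gives the covariance $\sigma^2(B^{\rm T}JB)^{-1}$, which is the original formula with the scale factor restored.

It remains to compare the conditions. KN phrase (C2) as the requirement that $\xi^*$ cease to be optimal when the absolute value is removed from a vanishing term. This implies our version. Indeed, if a multiplier from (1) had $z_r=\pm\lambda_r$ for some $r\in Z$, it would also certify $\xi^*$ after $|d_r^{\rm T}\xi|$ is replaced by $\pm d_r^{\rm T}\xi$. Moreover, for positive weights, any reading of their condition under which their conclusions hold implies ours.

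**Proposition 1.** Assume (C1), that all weights are positive, and that $\xi^*$ is interior to $\Xi$. If $\hat\xi\to\xi^*$ and $\sqrt n\,{\rm dist}(\hat\xi,L)\to0$ in probability, then (C2) holds.

This is proved in Appendix B.

## 3 Bias evaluation for the information criterion

### 3.1 Bayesian generalized fused lasso

Give $\xi$ the prior density proportional to $\exp\{-nP(\xi)\}$ on $\Xi$, and write $\langle\cdot\rangle$ for posterior expectation. Let $(\tilde y_i,\tilde x_i)_{i\le n}$ be an independent copy of the sample, and mark quantities computed from it with a tilde. KN define the asymptotic bias of the predictive log-loss as the expectation of the weak limit of
$$
T_n=\sum_{i=1}^n\log\frac{\langle f(y_i,x_i\mid\xi)\rangle}{f(y_i,x_i\mid\xi^*)}-\sum_{i=1}^n\log\frac{\langle f(\tilde y_i,\tilde x_i\mid\xi)\rangle}{f(\tilde y_i,\tilde x_i\mid\xi^*)}.
$$

**Lemma 1.** Under (C1) and (C2), $T_n=n(w_n-\tilde w_n)^{\rm T}u_n+{\rm o_P}(1)$.

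The posterior density need not be smooth at its mode, so Appendix C proves this directly.

### 3.2 Prior intensified information criterion

Put $G=B(B^{\rm T}HB)^{-1}B^{\rm T}$. By Lemma 1, (4) and (5), $T_n$ converges in distribution to $(s-\tilde s)^{\rm T}Gs$, where $s$ and $\tilde s$ are independent ${\rm N}(0,K)$ vectors. The expectation of this limit is ${\rm tr}(GK)$, and (7) gives the following result.

**Theorem 2.** Under (C1) and (C2), the asymptotic bias equals
$$
{\rm tr}(GK)=|\mathcal J^{(3)}|+\sigma^{-2}\,{\rm tr}\big\{(B^{\rm T}JB)^{-1}{\rm Var}(B^{\rm T}x_ix_i^{\rm T}\delta)\big\}.
$$

When $K=H$, as for the non-random designs above, the bias is $|\mathcal J^{(3)}|$, the value in Theorem 2 of KN. The general trace has the form found by Ninomiya (2021, Theorem 1) for smooth priors. Our Theorem 1 also shows that the number of nonzero fused groups of $\hat\xi$, which PIIC uses as its penalty, eventually equals $|\mathcal J^{(3)}|$.

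Theorem 3 of KN adds a term for selecting the hyperparameter vector $\lambda$. It assumes that $h(\xi^*_\lambda)$ is minimized at an interior point $\lambda^*$ of a set of nonnegative hyperparameters, and it inverts the expected Hessian $J_1(\lambda^*)$ of $-\log f(y,x\mid\xi_\lambda^*)$ in $\lambda$. We do not reprove that statement, because its assumptions force $J_1(\lambda^*)=0$.

To see this, let $P$ and $\xi^*$ correspond to $\lambda^*$, and take $c<1$ close to $1$. The point $\xi^*$ is at least as good as $\xi^*_{c\lambda^*}$ for both $h+P$ and $h$, so it also minimizes $h+cP=c(h+P)+(1-c)h$. Differentiating $h+P$ and $h+cP$ along the ray through $\xi^*$ gives $P(\xi^*)=cP(\xi^*)$. Since $\lambda^*$ has positive components, every penalized coefficient and difference vanishes at $\xi^*$. Hence $\xi^*$ remains the minimizer for all $\lambda\ge c\lambda^*$ componentwise, and $\xi^*_\lambda$ is constant near $\lambda^*$.

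## 4 Conclusion

Under a penalty of order $n$, the generalized fused lasso estimator is eventually given by the linear formula (5). Exact sparsity, exact fusion and asymptotic normality can all be read from it, and the graph enters only through (2). For random explanatory variables, the formula reveals an additional variance term caused by shrinkage. Whether estimating this term improves PIIC in finite samples is not examined here.

## Appendix A. Proof of Theorem 1

Fix an outcome for which $H_n\to H$ and $w_n\to0$, and take $n$ large enough that $H_n$ is positive definite. The vector $u_n$ in (5) lies in $L$, tends to $0$, and satisfies $B^{\rm T}(w_n-H_nu_n)=0$. Thus $w_n-H_nu_n$ lies in $L^\perp$ and tends to $0$. By (2), we can expand it in a fixed basis of $L^\perp$ chosen from $\{d_r:r\in Z\}$. Setting the remaining coefficients to zero, we obtain
$$
w_n-H_nu_n=\sum_r\zeta_{n,r}d_r,\qquad\zeta_{n,r}\to0,\qquad\zeta_{n,r}=0\ \text{ for }r\notin Z.
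$$

Let $z$ be the multiplier in (C2), and put $z_{n,r}=z_r+\zeta_{n,r}$. For all large $n$:

- if $r\in Z$, then $d_r^{\rm T}(\xi^*+u_n)=0$ and $|z_{n,r}|<\lambda_r$;
- if $r\notin Z$, then $d_r^{\rm T}(\xi^*+u_n)$ has the sign of $d_r^{\rm T}\xi^*$, and $z_{n,r}=z_r$.

Hence $z_n$ is a multiplier at $\xi^*+u_n$. By (3),
$$
-\nabla\ell_n(\xi^*+u_n)=\mu+(w_n-H_nu_n)=\sum_rz_{n,r}d_r. \tag{8}
$$
By (1) and strict convexity, $\xi^*+u_n$ is the unique minimizer of $\ell_n+P$ over $\mathbb R^p$. It lies in $\Xi$ for large $n$, so it equals $\hat\xi$. This proves (5) and the assertion about signs.

The rows of $B$ indexed by $\mathcal J^{(3)}$ form the identity matrix, so eventually
$$
\sqrt n(\hat\xi^{(3)}-\xi^{*(3)})=(B^{\rm T}H_nB)^{-1}B^{\rm T}\sqrt n\,w_n.
$$
Now (6) follows from (4) and Slutsky's lemma. ∎

## Appendix B. Proof of Proposition 1

We use a half-space argument like that of Lee et al. (2015, Corollary 3.9). Let $S$ be the set of sums $\sum_rz_rd_r$ over all multipliers $z$ at $\xi^*$. It contains $\mu$ by (1), and its affine hull is $\mu+L^\perp$. A linear map sends the relative interior of a convex set onto the relative interior of its image (Rockafellar 1970, Theorem 6.6). So if (C2) fails, $\mu$ is on the relative boundary of $S$, and there is a nonzero $v\in L^\perp$ with $v^{\rm T}(\gamma-\mu)\le0$ for all $\gamma\in S$.

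Put $q_n=w_n-H_n(\hat\xi-\xi^*)$. With probability tending to one, $\hat\xi$ is interior to $\Xi$ and every multiplier at $\hat\xi$ is a multiplier at $\xi^*$. Then (1) and (3) give $\mu+q_n\in S$, so that
$$
B^{\rm T}q_n=0,\qquad v^{\rm T}q_n\le0. \tag{9}
$$

Since $\xi^*\in L$, the hypothesis lets us write $\sqrt n(\hat\xi-\xi^*)=B\eta_n+{\rm o_P}(1)$. The equality in (9) yields $B\eta_n=G\sqrt n\,w_n+{\rm o_P}(1)$. Hence
$$
\sqrt n\,v^{\rm T}q_n\xrightarrow{\rm d}(v-GHv)^{\rm T}s,\qquad s\sim{\rm N}(0,K).
$$
Here $v-GHv\ne0$ because $GHv\in L$, and $K$ is positive definite by (7). Therefore $\Pr(v^{\rm T}q_n\le0)\to1/2$, contradicting (9). ∎

## Appendix C. Proof of Lemma 1

The two scales used below correspond to the Laplace approximation for the lasso in Ninomiya (2021, Section 3.3). The expansion in posterior cumulants follows Watanabe (2010).

**(i) Posterior moments.** Work with the outcome and notation of Appendix A. Write $\xi=\hat\xi+a/\sqrt n+b/n$ with $a\in L$ and $b\in L^\perp$. By (8) and $P(\hat\xi)=\sum_rz_{n,r}d_r^{\rm T}\hat\xi$, the posterior density of $(a,b)$ is proportional to $I(\xi\in\Xi)e^{-W_n}$, where
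$$
W_n=\frac12\Big(a+\frac b{\sqrt n}\Big)^{\rm T}H_n\Big(a+\frac b{\sqrt n}\Big)+\sum_{r\in Z}\big(\lambda_r|d_r^{\rm T}b|-z_{n,r}d_r^{\rm T}b\big)+n\sum_{r\notin Z}\big(\lambda_r|d_r^{\rm T}\xi|-z_rd_r^{\rm T}\xi\big).
$$
The last sum is nonnegative. For fixed $(a,b)$, it is eventually zero and the indicator is eventually one. Thus $W_n$ converges pointwise to a finite function that is even in $a$.

The numbers $\lambda_r-|z_{n,r}|$, $r\in Z$, have positive limits, and $\sum_{r\in Z}|d_r^{\rm T}b|$ is a norm on $L^\perp$. Hence $W_n\ge c(\|a\|^2+\|b\|)$ for some $c>0$ and all large $n$. By dominated convergence, $\langle a+b/\sqrt n\rangle\to0$, and $\langle\exp(2\|a+b/\sqrt n\|)\rangle$ has a finite limit. For $t=\sqrt n(\xi-\xi^*)=\sqrt n\,u_n+a+b/\sqrt n$, this gives
$$
\langle t\rangle=\sqrt n\,u_n+{\rm o_P}(1),\qquad M_n:=\langle e^{2\|t\|}\rangle={\rm O_P}(1). \tag{10}
$$

**(ii) Predictive density.** The log-likelihood ratio of observation $i$ at $\xi$ against $\xi^*$ is
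$$
\Delta_i=\alpha_i-\beta_i,\qquad\alpha_i=\frac{g_i^{\rm T}t}{\sqrt n},\qquad\beta_i=\frac{(x_i^{\rm T}t)^2}{2n\sigma^2}.
$$
Let $R$ be the diameter of $\Xi$, and put $m_i=\{\|g_i\|+R\|x_i\|^2/(2\sigma^2)\}/\sqrt n$. On $\Xi$,
$$
|\alpha_i|,\ |\Delta_i|\le m_i\|t\|,\qquad0\le\beta_i\le\frac{m_i\|t\|^2}{R\sqrt n}.
$$
The variables $\sqrt n\,m_i$ are independent, identically distributed and square integrable. Hence $\sum_im_i^2={\rm O_P}(1)$ and $\max_im_i={\rm o_P}(1)$, so $\sum_im_i^3={\rm o_P}(1)$.

The third derivative of $\tau\mapsto\log\langle e^{\tau\Delta_i}\rangle$ is the third central moment of $\Delta_i$ under the posterior tilted by $e^{\tau\Delta_i}$. For $\tau\in[0,1]$ and $m_i\le1$, Jensen's inequality bounds its absolute value by
$$
8m_i^3\langle\|t\|^3e^{\|t\|}\rangle\langle e^{\|t\|}\rangle\le48m_i^3M_n^2.
$$
With ${\rm Var}$ and ${\rm Cov}$ now referring to the posterior, Taylor's theorem gives
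$$
\sum_i\log\langle e^{\Delta_i}\rangle=\sum_i\Big\{\langle\Delta_i\rangle+\frac12{\rm Var}(\Delta_i)\Big\}+{\rm o_P}(1).
$$
Furthermore,
$$
|{\rm Var}(\Delta_i)-{\rm Var}(\alpha_i)|=|{\rm Cov}(\beta_i,\Delta_i+\alpha_i)|\le\frac{2m_i^2}{R\sqrt n}\langle\|t\|^4\rangle^{1/2}\langle\|t\|^2\rangle^{1/2},
$$
and these bounds sum to ${\rm o_P}(1)$. With $Q_n=n^{-1}\sum_ig_ig_i^{\rm T}$, we obtain
$$
\sum_i\log\langle e^{\Delta_i}\rangle=\sqrt n(\mu+w_n)^{\rm T}\langle t\rangle-\frac12\langle t^{\rm T}H_nt\rangle+\frac12{\rm tr}\{Q_n{\rm Var}(t)\}+{\rm o_P}(1).
$$

The same expansion holds for the copy, with the same posterior and with $\tilde w_n,\tilde H_n,\tilde Q_n$ in place of $w_n,H_n,Q_n$. Both $H_n-\tilde H_n$ and $Q_n-\tilde Q_n$ are ${\rm o_P}(1)$ by the law of large numbers. Subtracting the two expansions and applying (10) proves the lemma.

For the non-random designs of Section 2.3, the $g_i$ are independent with uniformly bounded moments of every order. The required bounds on $m_i$ and $Q_n-\tilde Q_n$ then follow from Markov's inequality, and the rest of the proof is unchanged. ∎
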